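# Violation Rates of Averaged Quantile Regressions: A Sharp Bound for Location-Scale Models with Log-Concave Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted average of quantile regression (QR) forecasts need not be violated with probability $\tau$, even when every forecast in the average is. We ask how much larger its violation rate can be. In the linear location-scale model with log-concave regressors and an arbitrary independent error, we show that the rate is at most $1+e\approx3.72$ times the largest rate among the candidates. The bound holds for any number of misspecified linear models and any weights in the unit simplex. It improves to $3$ when the regressors are also centrally symmetric. Neither constant can be lowered. For small $\tau$, there are designs in which the large-sample violation rate of jackknife model averaging is arbitrarily close to $1+e$ times $\tau$. For IID data and models with an intercept, we also give a finite-sample bound that is uniform in the weights.

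**JEL Classification:** C21, C52, C53

**Key Words:** Calibration; Log-concavity; Misspecification; Model averaging; Quantile regression; Value-at-Risk

## 1 Introduction

In practice a quantile forecast is judged by its check loss and by its violation rate, the probability that the outcome falls below it. Lu and Su (2015) extend the jackknife model averaging (JMA) of Hansen and Racine (2012) to quantile regression (QR) and prove that the selected weights are asymptotically optimal for the first criterion. Their stock return application also reports the second, but their theory does not address it.

For a single QR with an intercept, the first order condition makes the limiting violation rate equal to $\tau$, however badly the model is specified. The remaining error is due to estimation; see Bai et al. (2021) and Gibbs et al. (2025). An average with weights in the simplex has no free intercept and loses this property. Lichtendahl et al. (2013) study the calibration of averaged quantiles. Fakoor et al. (2023) find that simple averages usually overcover but sometimes undercover.

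The guarantees that we know of are of two kinds. The first is the union bound $M\tau$ for $M$ forecasts, which cannot be improved without assumptions. The second restricts the joint law of the outcome and the regressors. If that law is log-concave and centrally symmetric, the rate is at most $\tau$ for $\tau<1/2$, by the convexity results of Meyer and Reisner (1991), Lagoa et al. (2005) and Bobkov (2010). If it is only log-concave, Grünbaum's (1960) inequality, applied conditionally on a violation, gives $e\tau$. Gach and Hochgerner (2026) and Zhang and Lisser (2026) obtain tail convexity for particular skewed families. With very heavy tails, Value-at-Risk can instead be superadditive at every level (Chen et al., 2026).

Such joint restrictions suit QR poorly. A main attraction of QR is that the error may be skewed, heavy-tailed or multimodal. Moreover, heteroskedasticity generally destroys joint log-concavity even when the error is normal.

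In this paper we ask whether averaging can inflate the violation rate without limit in the model of Lu and Su (2015) when *the error distribution is unrestricted*. We show that it cannot, provided that the regressors are log-concave. The worst inflation factor is exactly $1+e$, and JMA itself can approach it. For centrally symmetric log-concave regressors the worst factor is exactly $3$. To our knowledge, no bound free of $M$ was previously available in this setting.

There are three difficulties. First, one can condition on the error and use Grünbaum's inequality, but the candidate that dominates the average then changes with the value of the error. Integrating brings back the factor $M$. Second, a sharp constant requires a comparison that loses nothing to first order in the tail. We prove a Jensen-type inequality for log-concave tail probabilities that has this property and needs no symmetry. Third, a lower bound for JMA must respect the first order conditions of every candidate QR and of the weights at the same time.

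The paper proceeds as follows. Section 2 defines the estimators and their violation rates. Section 3 states the results, and Section 4 concludes. Appendices A–C contain the proofs.

NOTATION. We write $e$ for Euler's number, $\mathbf 1\{\cdot\}$ for the indicator function and $\xrightarrow{p}$ for convergence in probability. A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. It is *centrally symmetric* if its law is invariant under reflection about its mean.

## 2 Violation rates of averaged quantile regressions

### 2.1 Model and estimators

Following Koenker and Bassett (1982) and Lu and Su (2015), consider
$$
y=\mathbf x'\beta+\sigma(\mathbf x)\,\epsilon,\qquad \sigma(\mathbf x)=\mathbf x'\alpha, \tag{2.1}
$$
where the first element of $\mathbf x$ is $1$. The dimension of $\mathbf x$ plays no role. If it is infinite, replace $\mathbf x$ by the finite vector formed by $1$, $\mathbf x'\beta$, $\mathbf x'\alpha$ and the regressors in use.

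Model $m=1,\dots,M$ uses a subvector $\mathbf x_{(m)}$ of dimension $k_m\le\bar k$. Let $\rho_\tau(r)=r(\tau-\mathbf 1\{r<0\})$. Given data $\mathcal D_n=\{(y_i,\mathbf x_i)\}_{i=1}^n$, let $\hat\Theta_{(m)}$ minimize $\sum_i\rho_\tau(y_i-\mathbf x_{i(m)}'\Theta)$. Let $\hat\Theta_{i(m)}$ be the same estimator computed without observation $i$. The JMA weight vector $\hat{\mathbf w}$ minimizes
$$
CV_n(\mathbf w)=\frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\sum_{m=1}^Mw_m\mathbf x_{i(m)}'\hat\Theta_{i(m)}\Big)
$$
over the unit simplex $\mathcal W$.

### 2.2 The violation rate

For a draw $(y,\mathbf x)$ independent of the data, define
$$
p_n(\mathbf w)=P\Big(y<\sum_{m=1}^Mw_m\mathbf x_{(m)}'\hat\Theta_{(m)}\ \Big|\ \mathcal D_n\Big). \tag{2.2}
$$
Let $p_{n,m}$ denote the rate of model $m$ alone.

The average can be violated only if some candidate is, so $p_n(\mathbf w)\le M\max_mp_{n,m}$. Model (2.1) by itself allows nothing better for linear forecasts. For example, let $y=0$ and let $x_1,\dots,x_M$ indicate disjoint events of probability $\tau$. Each forecast $(M+1)x_m-1$ has violation rate $\tau$, and their simple average has rate $M\tau$.

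## 3 Worst-case violation rates

In this section we first bound the violation rate for given forecasts and then allow for estimation. Finally, we show that the constants are sharp.

### 3.1 A bound for arbitrary weights

We use the following assumptions.

**Assumption A.1.** (i) Model (2.1) holds, with $\sigma(\mathbf x)>0$ almost surely and $\epsilon$ independent of $\mathbf x$. (ii) The vector $\mathbf x$ is log-concave.

**Assumption A.2.** (i) The observations are independent copies of $(y,\mathbf x)$. (ii) Every candidate model contains the intercept.

A.1(i) requires no density, moment, symmetry or unimodality of $\epsilon$, and it includes the homoskedastic model. A.1(ii) allows jointly normal regressors, independent exponential regressors, uniform designs on convex bodies, and all their affine images. It excludes dummy variables and, in general, nonlinear sieve terms. No candidate needs to be correctly specified, and the models need not be nested.

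Put $\delta=1/2$ if $\mathbf x$ is centrally symmetric and $\delta=1/e$ otherwise.

**Theorem 3.1** *Suppose Assumption A.1 holds. For any $M$, any linear functions $q_1,\dots,q_M$ of $\mathbf x$ and any $\mathbf w\in\mathcal W$,*
$$
P\Big(y<\sum_{m=1}^Mw_mq_m\Big)\le\Big(1+\frac1\delta\Big)\max_{1\le m\le M}P(y<q_m). \tag{3.1}
$$

Applying the theorem to $-y$ gives the same bound for violations from above.

The theorem can be read as a substitute for Jensen's inequality. Write $T_m=(q_m-\mathbf x'\beta)/\sigma(\mathbf x)$ and $F(t)=P(\epsilon<t)$. Then (3.1) says that
$$
EF\Big(\sum_mw_mT_m\Big)\le(1+1/\delta)\max_mEF(T_m),
$$
although $F$ is only known to be monotone.

The two terms in the constant have different sources. Let $\bar p$ be the largest candidate rate. The lowest values of the error, with total probability $\bar p/\delta$, may all produce violations of the average. Given any higher value, every candidate is violated with probability less than $\delta$. Lemma A.2 below then bounds the conditional rate of the average by a weighted mean of the candidates' conditional rates $p$, each inflated to $p/(1-p/\delta)$. This inflation is paid for exactly by the violations that the candidates have already incurred at the lowest values of the error.

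### 3.2 Estimated forecasts

Because (3.1) holds for all weights at once, selecting them from the data costs nothing further.

**Theorem 3.2** *Suppose Assumptions A.1–A.2 hold. Let $\eta\in(0,1)$ and $r_n=[\bar k\log(2n+1)+\log(4M/\eta)]/n$. With probability at least $1-\eta$,*
$$
\sup_{\mathbf w\in\mathcal W}p_n(\mathbf w)\le\Big(1+\frac1\delta\Big)\big(\sqrt\tau+2\sqrt{r_n}\big)^2 .
$$

The theorem covers JMA, equal weights, and the AIC, BIC and QRIC weights considered by Lu and Su (2015). If $\bar k\log n+\log M=o(n\tau)$, it gives $p_n(\hat{\mathbf w})/\tau\le1+e+o_P(1)$, and $\tau$ may tend to zero with $n$. Under this rate condition, fitting the candidates at level $\tau/(1+e)$ makes every average asymptotically valid at level $\tau$.

### 3.3 Sharpness

One might expect weights that minimize the check loss to avoid the worst case. The next theorem shows that they do not.

**Theorem 3.3** *(i) For every $\eta\in(0,1/2)$ there exist $M$ and $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ there is a design satisfying Assumptions A.1–A.2, with $M$ candidates that each contain an intercept and one regressor, such that as $n\to\infty$,*
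$$
p_{n,m}\xrightarrow{p}\tau\quad\text{for every }m,\qquad p_n(\hat{\mathbf w})\xrightarrow{p}(1+e-2\eta)\,\tau .
$$
*(ii) For centrally symmetric regressors, the constant $3$ in (3.1) cannot be lowered, even when $M=3$.*

Both examples use a two-point error. For fixed forecasts, their violation rates change continuously when a small normal variable is added to the error. Hence requiring a smooth error density would not improve the constants in Theorem 3.1.

## 4 Concluding Remarks

In a linear location-scale model with log-concave regressors, averaging linear quantile forecasts multiplies the largest violation rate by at most $1+e$, whatever the error distribution and the number of models. Choosing the weights by the jackknife does not lower this worst case.

The constants are sharp as suprema over designs, quantile levels and $M$. We have not determined the worst case for each fixed $\tau$ and $M$. Nor have we determined the best constant under homoskedasticity, which lies between $e$ and $1+e$. For the lower value, take $y=0$ and the forecasts $\xi_m-\bar\xi+\eta$, where the $\xi_m$ are IID exponential with sample mean $\bar\xi$. Their average is always violated, while each individual rate tends to $(1-1/M)^{M-1}$ as $\eta\downarrow0$.

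## APPENDIX

We use three known facts.

**(F1)** Affine images of log-concave vectors are log-concave, and independent log-concave vectors are jointly log-concave. A log-concave variable has finite moments and log-concave distribution and survival functions (Prékopa, 1973; Brazitikos et al., 2014).

**(F2)** If $X$ is a nonconstant log-concave variable, then $1/e\le P(X>EX)\le1-1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).

**(F3)** Let $g$ be an everywhere positive log-concave density on $\mathbb R^2$. Let $K$ be the star-shaped set whose radius $r(v)$ in the unit direction $v$ satisfies $r(v)^2/2=\int_0^\infty s\,g(sv)\,ds$. Then $K$ is a compact convex set with the origin in its interior (Ball, 1988; see Brazitikos et al., 2014, Section 2.5, for densities that are not even). By polar coordinates, the probability of any cone with vertex at the origin equals the area of its intersection with $K$.

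Call a vector *admissible* if it is log-concave and, in the case $\delta=1/2$, centrally symmetric. Every nonconstant affine function $X$ of an admissible vector satisfies
$$
\delta\le P(X>EX)\le1-\delta. \tag{G}
$$
For $0\le p<\delta$, write $\phi(p)=p/(1-p/\delta)$.

## A Proof of Theorem 3.1

We first prove two lemmas. For $\delta=1/2$, Lemma A.2 also follows from the convexity of the reciprocal measure of symmetric slabs (Cordero-Erausquin et al., 2015). The proofs below cover both values of $\delta$.

**Lemma A.1** *Let $(U,Y)$ be admissible with an everywhere positive density and $EU=EY=-1$. Suppose that $\pi=P(U>0)\le\delta/3$ and $p=P(Y>0)<\delta$. Let $f_U$ be the density of $U$ and put $\gamma=1/(1-\pi/\delta)$. Then*
$$
\phi(p)\ge\pi+\gamma f_U(0)\,E(Y\mid U=0).
$$

**Proof.** Let $g$ be the density of $(L,U)$, where $L=Y-U$. Let $K$ be the set in (F3), with coordinates $(l,u)$. All areas below are areas within $K$. Since $EL=0$, each of the half-planes $\{l>0\}$ and $\{l<0\}$ has area at least $\delta$.

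Let $(r_+,0)$ and $(-r_-,0)$ be the boundary points of $K$ on the line $u=0$, and put $\lambda_\pm=r_\pm^2/2$. By the definition of $K$,
$$
f_U(0)E(Y\mid U=0)=\lambda_+-\lambda_-.
$$
Define
$$
A=P(U>0,Y>0),\qquad B=P(U>0,Y<0),\qquad D=P(U<0,Y>0),
$$
so that $\pi=A+B$ and $p=A+D$. Put $z=\pi/\delta\le1/3$ and $\gamma_A=1/(1-A/\delta)$, and note that $\gamma=1/(1-z)\le3/2$.

We use twice the following consequence of convexity. Given two boundary points of $K$ that are not collinear with the origin, the part of $K$ outside the sector they span lies on the origin's side of the line through them.

*Step 1: the right half-plane.* Let $(d,-d)$ be the boundary point with $d>0$. The triangle with vertices $0$, $(r_+,0)$ and $(d,-d)$ shows that $D\ge r_+d/2$. If $r_+\le d$, it follows that $\lambda_+\le D$.

Suppose that $r_+>d$. The sector $\{0<l<-u\}$ has area at least $\delta-p$. It lies on the origin's side of the line through $(r_+,0)$ and $(d,-d)$, so
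$$
\delta-p\le\frac{r_+d^2}{2(r_+-d)},\qquad\text{that is,}\qquad \lambda_+-\frac{r_+d}2\le\frac{(r_+d/2)^2}{\delta-p}.
$$
In either case, $\lambda_+\le D+D^2/(\delta-p)=D(\delta-A)/(\delta-p)$. Since $\phi(p)-\phi(A)=\delta^2D/[(\delta-p)(\delta-A)]$, we obtain
$$
\phi(p)\ge\gamma_AA+\gamma_A^2\lambda_+. \tag{A.1}
$$

*Step 2: the left half-plane.* A supporting line at $(-r_-,0)$ gives $K\subset\{l\ge-r_--b_0u\}$ for some real $b_0$. The quadrant $\{l<0,u<0\}$ has area at least $\delta-\pi$. If $b_0>0$, it has area at most $\lambda_-/b_0$. Hence $b_0\le b:=\lambda_-/(\delta-\pi)$, and
$$
l\ge-r_--bu\qquad\text{on }K\cap\{u\ge0\}. \tag{A.2}
$$

The sector $\{0<u<-l\}$ has area $B$. If $b<1$, (A.2) confines it to a triangle of area $\lambda_-/(1-b)$. Thus $(1-b)B\le\lambda_-$, which is trivially true also for $b\ge1$. Substituting the value of $b$ gives
$$
\gamma\lambda_-\ge\gamma_AB. \tag{A.3}
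$$

Next let $(-h,h)$ be the boundary point with $h>0$. The triangle with vertices $0$, $(r_+,0)$ and $(-h,h)$ has area $a=r_+h/2\le A$. This triangle and the sector $\{0<u<-l\}$ both lie in
$$
\{u\ge0,\ \ -r_--bu\le l\le r_+-(1+r_+/h)u\}.
$$
Computing the area of this set yields
$$
(B+a)(1+r_+/h-b)\le(r_++r_-)^2/2,
$$
an inequality that is trivial if the second factor is not positive. Now $r_+/h=\lambda_+/a$ and $b(B+a)\le b\pi=(\gamma-1)\lambda_-$. With $S=\gamma\lambda_--B$, it follows that
$$
B\lambda_+\le a\big(S-a+2\sqrt{\lambda_+\lambda_-}\big). \tag{A.4}
$$

*Step 3: combining the bounds.* Put $S^*=S+(\gamma_A-1)A$. By (A.3), $S\ge(\gamma_A-1)B\ge0$. Therefore
$$
S\le S^*\qquad\text{and}\qquad zA\le(\gamma_A-1)\pi\le S^*. \tag{A.5}
$$
By (A.1),
$$
\phi(p)-\pi-\gamma(\lambda_+-\lambda_-)\ge S^*-(\gamma-\gamma_A^2)\lambda_+ .
$$
With $v=A/B$, direct calculation gives
$$
\gamma-\gamma_A^2=\frac{z(\gamma-v^2)}{(1+v/\gamma)^2}.
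$$
The lemma follows at once if $v^2\ge\gamma$, so suppose that $v^2<\gamma$.

In (A.4), use $2a\sqrt{\lambda_+\lambda_-}\le B\lambda_+/2+2a^2\lambda_-/B$ and $\lambda_-=(B+S)/\gamma$. This gives
$$
\frac{B\lambda_+}2\le aS+\Big(\frac2\gamma-1\Big)a^2+\frac{2a^2S}{\gamma B}.
$$
The right side increases with $a$, so we may replace $a$ by $A$. Using (A.5) and $z=1-1/\gamma$, we find
$$
z\lambda_+\le2v\Big(\frac2\gamma-1\Big)zA+z\Big(2v+\frac{4v^2}\gamma\Big)S\le\frac{2v}\gamma(1+2zv)S^* .
$$
Since $z\le1/\gamma$, we have $1+2zv\le(1+v/\gamma)^2$. Consequently
$$
(\gamma-\gamma_A^2)\lambda_+\le2v\Big(1-\frac{v^2}\gamma\Big)S^*\le\frac43\sqrt{\frac\gamma3}\;S^*\le S^* . \qquad\blacksquare
$$

**Lemma A.2** *Let $(Y_1,\dots,Y_M)$ be admissible, with $EY_m=-1$ and $P(Y_m>0)<\delta$ for every $m$. Then for every $\kappa\in\mathcal W$,*
$$
P\Big(\sum_m\kappa_mY_m>0\Big)\le\sum_m\kappa_m\,\phi\big(P(Y_m>0)\big).
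$$

**Proof.** Denote the right side by $H$. The claim is trivial at a vertex of $\mathcal W$, so let $\kappa$ not be a vertex. A log-concave variable with mean $-1$ has no atom at zero. By adding independent normal noise and letting it vanish, we may therefore assume that the vector has a smooth positive density.

Let $X=1+\sum_m\kappa_mY_m$, with density $f$ and survival function $G$. Then $EX=0$, and we must show that $G(1)\le H$.

Take any $t>0$ with $G(t)\le\delta/3$ and put $U=X/t-1$. Apply Lemma A.1 to each pair $(U,Y_m)$ and average with the weights $\kappa_m$. On $\{U=0\}$ we have $\sum_m\kappa_mY_m=t-1$, so
$$
H\ge G(t)+\frac{t f(t)(t-1)}{1-G(t)/\delta}. \tag{A.6}
$$
If $G(1)\le\delta/3$, the choice $t=1$ finishes the proof.

Otherwise put $\pi=\delta/3$, choose $t>1$ with $G(t)=\pi$, and write $G(1)=\pi(1+s)$ with $s>0$. Concavity of $\log G$ gives
$$
f(t)(t-1)\ge\pi\log(1+s)\ge\frac{2\pi s}{2+s}.
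$$
Thus (A.6) yields $H\ge\pi\,[1+3ts/(2+s)]$. It remains to show that $(2+s)/t\le3$.

Concavity of $\log(1-G)$ on $[0,t]$, together with $1-G(0)\ge1/e$, gives
$$
-\Big(1-\frac1t\Big)\le\log\frac{1-G(1)}{1-\pi}\le-\frac{\pi s}{1-\pi}.
$$
Because $(1-\pi)/\pi\le3e-1<7.2$, we get $1/t\le1-s/7.2$. Hence
$$
\frac{2+s}t\le(2+s)\Big(1-\frac s{7.2}\Big)\le\frac{9.2^2}{28.8}<3. \qquad\blacksquare
$$

**Proof of the theorem.** Write $\sigma=\sigma(\mathbf x)$, $Z_m=q_m-\mathbf x'\beta$ and $Z_{\mathbf w}=\sum_mw_mZ_m$. Forecast $m$ is violated when $Z_m>\epsilon\sigma$. The vector $(Z_1,\dots,Z_M,\sigma)$ is admissible and independent of $\epsilon$.

We make two reductions. First, replace $Z_m$ by $Z_m-\eta+\eta^2N_m$, with independent standard normal $N_m$. This preserves admissibility, and all violation indicators converge almost surely to the original ones as $\eta\downarrow0$. We may therefore assume that $Z_m-t\sigma$ and $Z_{\mathbf w}-t\sigma$ are nonconstant for every $t$.

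Second, rescale $\sigma$ and $\epsilon$ so that $E\sigma=1$. Subtracting a constant $c$ from $\epsilon$ and $c\sigma$ from every $Z_m$ changes no violation. Thus we may assume that the means $t_m=EZ_m$ satisfy $\sum_mw_mt_m=0$. Put $t^*=\max_mt_m\ge0$.

Let $Q$ be the quantile function of $\epsilon$. For $s\in(0,1)$ define the nonincreasing functions
$$
g_m(s)=P(Z_m>Q(s)\sigma),\qquad g_{\mathbf w}(s)=P(Z_{\mathbf w}>Q(s)\sigma).
$$
Their integrals are the violation rates. Let $\bar p=\max_m\int_0^1g_m$ and $s_0=\bar p/\delta$. The theorem is trivial if $\bar p=0$ or $s_0\ge1$, so assume that $0<s_0<1$. By (G),
$$
Q(s)\le t_m\ \Rightarrow\ g_m(s)\ge\delta,\qquad\qquad Q(s)\ge0\ \Rightarrow\ g_{\mathbf w}(s)\le1-\delta. \tag{A.7}
$$
For $s>s_0$, monotonicity gives $g_m(s)\le\bar p/s<\delta$ for every $m$, and hence $Q(s)>t^*$. In particular, $s_1=P(\epsilon\le0)$ satisfies $s_1\le s_0$.

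*The range $s\le s_0$.* By (A.7),
$$
\int_0^{s_0}g_{\mathbf w}\le s_1+(1-\delta)(s_0-s_1)=\frac{\bar p}\delta-(\bar p-\delta s_1). \tag{A.8}
$$

*The range $s>s_0$.* Apply Lemma A.2 with
$$
Y_m=\frac{Z_m-Q(s)\sigma}{Q(s)-t_m},\qquad \kappa_m=w_m\Big(1-\frac{t_m}{Q(s)}\Big).
$$
These weights sum to one, and $\sum_m\kappa_mY_m$ is a positive multiple of $Z_{\mathbf w}-Q(s)\sigma$. Hence
$$
g_{\mathbf w}(s)\le\sum_m\bar\kappa_m\,\phi(g_m(s)), \tag{A.9}
$$
where $\bar\kappa_m=w_m$ if $t_m\ge0$ and $\bar\kappa_m=w_m(1+|t_m|/t^*)$ if $t_m<0$. If $t^*=0$, every $w_mt_m$ vanishes and we take $\bar\kappa_m=w_m$. Because $\sum_mw_mt_m=0$, we have $\sum_{t_m<0}w_m|t_m|\le t^*\sum_{t_m\ge0}w_m$. It follows that
$$
\sum_{t_m<0}\bar\kappa_m\le1,\qquad\sum_{t_m\ge0}\bar\kappa_m\le1. \tag{A.10}
$$

Let $\pi_m=\lim_{s\downarrow s_0}g_m(s)$. Then $\pi_m<\delta$, since otherwise $\int_0^1g_m>\delta s_0=\bar p$. Therefore
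$$
\int_{s_0}^1\phi(g_m)\le\frac{\bar p-\int_0^{s_0}g_m}{1-\pi_m/\delta}.
$$
For every $m$ we have $\int_0^{s_0}g_m\ge\pi_ms_0$, so the right side is at most $\bar p$. If $t_m\ge0$, then (A.7) gives the stronger bound $\int_0^{s_0}g_m\ge\pi_ms_0+(\delta-\pi_m)s_1$. The right side is then at most $\bar p-\delta s_1$, which is nonnegative. By (A.9) and (A.10),
$$
\int_{s_0}^1g_{\mathbf w}\le\bar p+(\bar p-\delta s_1).
$$
Adding (A.8) proves (3.1). ■

## B Proof of Theorem 3.2

Let $N_m$ be the number of strictly negative residuals of model $m$. Lowering its intercept by a small $c>0$ changes the objective by $c(n\tau-N_m)$. Optimality gives $N_m\le n\tau$, as in Koenker and Bassett (1978).

The sets $\{(y,\mathbf x):y<\mathbf x_{(m)}'\Theta\}$ form a class of VC dimension at most $k_m$. They therefore pick out at most $(2n+1)^{\bar k}$ subsets of any $2n$ points. Let $P_n$ be the empirical measure. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) shows that, with probability at least $1-\eta/M$, every set $A$ in this class satisfies
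$$
P(A)-P_n(A)\le2\sqrt{P(A)\,r_n}.
$$
Thus, with probability at least $1-\eta$, we have $\sqrt{p_{n,m}}\le\sqrt\tau+2\sqrt{r_n}$ for all $m$. Conditionally on $\mathcal D_n$, the fitted forecasts are linear in $\mathbf x$, and Theorem 3.1 completes the proof. ■

## C Proof of Theorem 3.3

**(i)** We construct the forecasts first, and then a regression in which QR and JMA select them.

*Step 1: regressors and error.* Put $C=e-\eta$ and choose $k$ with $(1-1/k)^{k-1}<1/C$. Let $\xi=(\xi_0,\dots,\xi_k)$ have density proportional to $\exp(\lambda\sigma)$ on the simplex $\{\xi\ge0,\ \sigma\le1\}$, where $\sigma=\sum_{j=0}^k\xi_j$. Put $\zeta=\sum_{j=1}^k\xi_j$.

The variables $\sigma$, $\zeta/\sigma$ and $(\xi_j/\zeta)_{j\ge1}$ are independent. The last is uniform on the unit simplex, and $\sigma$ has density proportional to $s^k\exp(\lambda s)$ on $(0,1)$. Since $\sigma$ concentrates at $1$ as $\lambda\to\infty$, we can fix first $h_1>0$ and then $\lambda$ so that
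$$
(1-\eta)(1+h_1)^{k+1}<1-\frac\eta2,\qquad C\,P\Big(\sigma<\frac{1+3h_1/4}{1+h_1}\Big)<\frac\eta2. \tag{C.1}
$$

For $j\ge1$, let $V_j=(\xi_j-\zeta/k)/\sigma$. These variables are exchangeable, sum to zero, lie in $(-1/k,1)$ and are independent of $\sigma$. Also $P(V_j>0)=(1-1/k)^{k-1}$. Hence there is $v\in(0,1/k)$ with $P(V_j>-v)=1/C$.

For small $\tau$, let $\epsilon$ equal $0$ with probability $C\tau$ and $R$ otherwise, where $R>0$ solves
$$
(1-C\tau)\,P\big(\sigma<1/(1+R)\big)=(1-\eta)\tau. \tag{C.2}
$$
Then $R\to\infty$ as $\tau\to0$. For an affine function $Z$ of $\xi$, put
$$
F_Z=P(\sigma\epsilon<Z\mid\xi)=C\tau\,\mathbf 1\{Z>0\}+(1-C\tau)\mathbf 1\{Z>R\sigma\}.
$$

*Step 2: the forecasts.* The intended average is $Z_*=1-\sigma$. By (C.2), its violation rate is
$$
EF_{Z_*}=(C+1-\eta)\tau=(1+e-2\eta)\tau .
$$
The variable $\omega=F_{Z_*}-\tau$ is a positive function of $\sigma$. Put $\mu=E(\omega\sigma)/E\omega$. As $\tau\to0$,
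$$
\mu\to\frac{C-1}{C-\eta}\,E\sigma\in(0,3/4).
$$
Define $M=k+1$ affine functions of $\xi$ by
$$
Z_0=Z_*-h(\sigma-\mu),\qquad Z_j=\frac{1-\mu}\mu\,\sigma\Big(1+\frac{V_j}v\Big),\quad j=1,\dots,k.
$$
For small $\tau$ we have $Z_j<R\sigma$, and so $EF_{Z_j}=\tau$ for $j\ge1$. Moreover,
$$
EF_{Z_0}=C\tau\,P\Big(\sigma<\frac{1+h\mu}{1+h}\Big)+(1-C\tau)\,P\Big(\sigma<\frac{1+h\mu}{1+h+R}\Big).
$$
This expression is continuous in $h$ and exceeds $\tau$ at $h=0$. As $s\to0$, $P(\sigma<s)$ is asymptotically a constant multiple of $s^{k+1}$. Thus (C.1) and (C.2) show that the expression is below $\tau$ at $h=h_1$ when $\tau$ is small. Choose $h\in(0,h_1)$ with $EF_{Z_0}=\tau$.

The mean of $Z_1,\dots,Z_k$ is $Z_*+(\sigma-\mu)/\mu$. Therefore $Z_*=\sum_mw_m^*Z_m$, where $w_0^*=1/(1+h\mu)$ and $w_j^*=(1-w_0^*)/k$. The definition of $\mu$ and $E(V_j\mid\sigma)=0$ give
$$
E[\omega(Z_m-Z_*)]=0\quad\text{for every }m. \tag{C.3}
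$$

*Step 3: the regression.* Let $N$ be standard normal and independent of $(\xi,\epsilon)$. Set
$$
\ell=N+b_1\zeta+b_2\sigma,\qquad y=\ell+\sigma\epsilon,\qquad q_m=\ell+Z_m .
$$
Take $\mathbf x=(1,N,\xi,q_0,\dots,q_k)$, and let model $m$ regress $y$ on $(1,q_m)$. With IID sampling, Assumptions A.1–A.2 hold.

The intercept condition for the coefficients $(0,1)$ holds because $EF_{Z_m}=\tau$. The slope condition is
$$
\operatorname{Cov}(F_{Z_m},\ b_1\zeta+b_2\sigma+Z_m)=0. \tag{C.4}
$$
For $m\ge1$ these equations coincide by exchangeability, and $\operatorname{Cov}(F_{Z_m},\sigma)=0$. The conditional mean of $F_{Z_m}$ given $\zeta/\sigma$ is nonincreasing and nonconstant, so $\operatorname{Cov}(F_{Z_m},\zeta)<0$. This determines $b_1$. Since $F_{Z_0}$ is a nonincreasing, nonconstant function of $\sigma$, the equation for $m=0$ then determines $b_2$.

*Step 4: uniqueness.* For $r\ne0$, Knight's (1998) identity can be written as
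$$
\rho_\tau(r-\Delta)-\rho_\tau(r)=\Delta(\mathbf 1\{r<0\}-\tau)+|r-\Delta|\,\mathbf 1\{r(r-\Delta)<0\}.
$$

First take $r=y-q_m$ and $\Delta=c_0+c_1q_m$ with $(c_0,c_1)\ne0$. The first term has mean zero by Step 3. The second is positive with positive probability. If $c_1\ne0$, this holds because $N$ is unbounded in both directions and independent of $(\xi,\epsilon)$. If $c_1=0$, it holds because $r=-Z_m$ on $\{\epsilon=0\}$ and $Z_m$ has positive density near zero. Thus $(0,1)$ is the unique pseudo-true coefficient vector of every model.

Next take $r=\sigma\epsilon-Z_*$ and $\Delta=\sum_mw_mZ_m-Z_*$ with $\mathbf w\ne\mathbf w^*$. The first term has mean zero by (C.3). We can write
$$
\Delta=c_0(\sigma-\mu)+\sigma\sum_{j\ge1}c_jV_j,
$$
where either $c_0\ne0$ or $c_1,\dots,c_k$ are not all equal. For small $\tau$ we have $\mu>1/(1+R)$, so $\Delta$ does not vanish identically on the slice $\sigma=1/(1+R)$. On $\{\epsilon=R\}$, $r$ changes sign across this slice. Hence the second term has positive mean. Thus $\mathbf w^*$ uniquely minimizes
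$$
J(\mathbf w)=E\rho_\tau\Big(y-\sum_mw_mq_m\Big).
$$

*Step 5: convergence.* Each sample-average QR objective converges uniformly on compact sets. Deleting one term changes it on a compact set by at most a constant times $n^{-1}\max_i(|y_i|+\|\mathbf x_i\|)=o_P(1)$. Convexity and Step 4 therefore imply that $\hat\Theta_{(m)}$ and $\hat\Theta_{i(m)}$ converge in probability to $(0,1)'$, uniformly in $i$.

Since $\rho_\tau$ is Lipschitz, the uniform law of large numbers now gives $\sup_{\mathcal W}|CV_n-J|\xrightarrow{p}0$. It follows that $\hat{\mathbf w}\xrightarrow{p}\mathbf w^*$. The outcome equals $q_m$ or $\ell+Z_*$ with probability zero, so the violation rates converge to those computed in Step 2.

**(ii)** Let $(\xi_1,\xi_2)$ be uniform on the unit square. Put $\sigma=\xi_1+\xi_2$ and $y=\sigma\epsilon$. For small $b>0$, let $\epsilon$ equal $0$ with probability $b^6/4$ and $2$ otherwise. Consider the forecasts
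$$
q_0=b^3-b^2\sigma,\qquad q_1=b\sigma+\xi_1-\xi_2,\qquad q_2=b\sigma-\xi_1+\xi_2 .
$$
Note that $P(\sigma<s)=s^2/2$ for $0\le s\le1$, and let $b\to0$. The rate of $q_0$ is
$$
\frac{b^6}4P(\sigma<b)+\Big(1-\frac{b^6}4\Big)P\Big(\sigma<\frac{b^3}{2+b^2}\Big)\sim\frac{b^6}8.
$$
The forecasts $q_1$ and $q_2$ are below $2\sigma$, and each is positive with probability tending to $1/2$. Their rates are therefore also asymptotic to $b^6/8$.

With weights proportional to $(1,b/2,b/2)$, the average is the positive constant $b^3/(1+b)$. Its rate is
$$
\frac{b^6}4+\Big(1-\frac{b^6}4\Big)P\Big(\sigma<\frac{b^3}{2+2b}\Big)\sim\frac{3b^6}8 .
$$
The ratio to the largest individual rate tends to $3$. ■
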